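# Cross Validation and Adaptive Estimation in the Regression Discontinuity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether cross validation can make a regression discontinuity estimator adapt to an unknown degree of smoothness $s$. The data are iid, the regression function is bounded, and the running variable has a density bounded above and away from zero on a compact interval.

For cross validation in its usual form, the answer is no, even with normal errors. However the validation errors are weighted as a function of the design, a search over a geometric grid of bandwidths comes within a factor $n^{o(1)}$ of the optimal rate $n^{-s/(2s+1)}$ for at most one $s$. If a fixed fraction of the sample is used for validation, the worst-case rate exponent is at most $s/(2s+2)$.

The answer is yes when unweighted leave-one-out cross validation is applied to piecewise polynomials whose knots approach the cut-off geometrically. This selects a bandwidth and an order of at most $R$ for an ordinary local polynomial estimator, without a threshold or a variance estimate. With heteroskedastic errors having $2+\zeta$ moments, the estimator converges in probability at the rate $(\log n/n)^{s/(2s+1)}$ for every $s\le R+1$. With normal errors whose variance has one-sided limits at the cut-off, it attains the optimal adaptive rate in mean squared error, provided that the ratio of successive knots is below $(e/2)^{(R+1)/2}$. This constant is sharp for the underlying oracle inequality. The logarithm disappears when the Taylor remainder is of exact order $|x|^s$ and $s\notin\{1,\dots,R\}$.

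Keywords: Adaptive estimation, bandwidth choice, cross validation, local polynomial, oracle inequality, regression discontinuity

JEL Classification Numbers: C13, C14, C52

## 1 Introduction

The sharp regression discontinuity model is

$$y=m(x)+\alpha d+\varepsilon,\qquad d=1\{x\ge x^*\},\qquad E(\varepsilon|x)=0, \tag{1}$$

where $m$ is continuous at the known cut-off $x^*$. The jump $\alpha$ is usually estimated from $n$ iid observations by fitting a local polynomial on each side. If $m$ is smooth of order $s$, a suitable order and bandwidth give the optimal rate $n^{-s/(2s+1)}$ (Porter (2003), Sun (2005)). In applications $s$ is unknown, so both must be chosen from the data.

Sun (2005) makes this choice by the method of Lepski (1990). His rule contains two arbitrary constants, which he selects by local cross validation. He obtains a rate of convergence when the constants are confined to a fixed finite grid, a restriction he regards as artificial, and he leaves the unrestricted procedure open. Cross-validated bandwidths entered empirical practice through Ludwig and Miller (2007) and Imbens and Lemieux (2008). Imbens and Kalyanaraman (2012) objected that the criterion measures fit away from the cut-off. Their plug-in rule and that of Calonico, Cattaneo and Titiunik (2014) avoid this problem, but take the degree of smoothness as given.

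Behind this history is a basic question: can prediction error alone find the right amount of smoothing at a single point? We show that it can, and that success depends on which fits are compared. Our results assume a bounded regression function and a design density bounded above and away from zero.

First, localizing the usual criterion does not work. We allow arbitrary design-dependent weights on the validation errors and take the errors to be standard normal. For any two degrees of smoothness, a search over a geometric grid of bandwidths then loses a power of $n$ at one of them. With equal weights on a fixed fraction of the sample, the rate exponent is at most $s/(2s+2)$, even if all bandwidths are searched. This bound applies to Sun's estimator once its constants are freed from the finite grid.

Second, the unweighted criterion does work on a different family of fits. We cross-validate piecewise polynomials of order at most $R$ whose knots approach the cut-off in geometric progression, and we report the intercepts of the two innermost pieces. Under heteroskedasticity and $2+\zeta$ moments, this estimator satisfies an oracle inequality in probability for its error at the cut-off. The inequality gives the rate $(\log n/n)^{s/(2s+1)}$ for all $s\le R+1$.

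Third, suppose that the errors are normal and their variance has one-sided limits at the cut-off. The oracle inequality then holds in mean squared error if the knot ratio is below $(e/2)^{(R+1)/2}$. It fails above that value, already for standard normal errors. Under this loss the logarithm is unavoidable, so cross validation attains the optimal adaptive rate.

Finally, the same estimator pays no logarithm when the Taylor remainder is of exact order $|x-x^*|^s$ and $s\notin\{1,\dots,R\}$. On this class it also yields an asymptotically normal, correctly centered estimator whose rate is optimal up to a factor that may diverge arbitrarily slowly.

Optimality results for cross validation concern an average of squared errors, either global (Li (1987), Andrews (1991)) or locally weighted (Hall and Schucany (1989), Vieu (1991)). It is known from other settings that global tuning can cost a power of $n$ at a point; see Arbel, Gayraud and Rousseau (2013) for sieve priors.

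The rate $(\log n/n)^{s/(2s+1)}$ is also known. It is attained by the comparison rules of Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997) and Gaïffas (2005), and by the residual-based rule of Chatterjee, Goswami and Mukherjee (2024), which is the closest in spirit to ours. Each of these rules needs a threshold calibrated to the scale of the errors. To our knowledge, no cross validation rule has been shown to attain this rate at a point, and there is no earlier impossibility result covering all validation weights.

We borrow several ideas. Leave-one-out cross validation behaves like Akaike's criterion (Stone (1977)). Overfitting among nested models is governed by a random walk (Shibata (1976), Woodroofe (1982)). Birgé (2001) compares Lepski's method with penalized model selection. For knot ratio two, our partitions form a single branch of the dyadic trees of Donoho (1997).

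Section 2 treats local cross validation. Section 3 defines the new estimator, Section 4 studies its mean squared error, and Section 5 removes the logarithm. All proofs are in the Appendix. The results are asymptotic, and we report no simulations.

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change between appearances. They do not depend on $n$ or on the member of the function class under consideration.

## 2 Local Cross Validation

Set $x^*=0$ and $g(x)=m(x)+\alpha d$. The law of $x$ and the law of $\varepsilon$ given $x$ are held fixed, and $P_g$ and $E_g$ refer to the model with regression function $g$.

**Assumption 1:** The support of $x$ is $[-1,1]$, and its density satisfies $0<f_-\le f(x)\le f_+<\infty$ there.

**Assumption 2:** $E(\varepsilon|x)=0$, the variance $\sigma^2(x)=E(\varepsilon^2|x)$ is bounded away from zero, and $E(|\varepsilon|^{2+\zeta}|x)$ is bounded for some $\zeta\in(0,2]$.

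These assumptions concern the whole support, which may be obtained by discarding distant observations and rescaling. Neither $f$ nor $\sigma^2$ has to be continuous.

**Definition:** $\mathcal G(K)$ is the set of functions $g=m+\alpha d$ such that $m$ is continuous at $0$ and $\sup|g|\le K$. For $s,\delta>0$, $\mathcal G(s,\delta,K)$ is the set of $g\in\mathcal G(K)$ for which there are polynomials $T^+$ and $T^-$ of degree less than $s$ with

$$|g(x)-T^\pm(x)|\le K|x|^s\quad\text{for }0<\pm x\le\delta. \tag{2}$$

After a change of $K$, this class contains the uniformly bounded members of the Hölder class of Sun (2005).

Fix a maximal order $R\ge0$. Let $k(\cdot)\ge 0$ be a kernel supported on $[-1,1]$ that is either uniform, or Lipschitz with $k(0)>0$. A *candidate* is a pair $(h,r)$ with $(\log n)^2/n\le h\le1$ and $0\le r\le R$. Let $\hat\alpha(h,r)$ be the difference of the right and left local polynomial intercepts at $0$.

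Let $\hat y_{-i}(h,r)$ be the local polynomial prediction at $x_i$. We cover two versions:

- the prediction uses all other observations on the same side of the cut-off;
- the prediction uses only observations on that side that are farther from the cut-off than $x_i$, as in Ludwig and Miller (2007).

The local cross validation criterion is

$$CV_w(h,r)=\sum_{i=1}^n w_i\,\big(y_i-\hat y_{-i}(h,r)\big)^2. \tag{3}$$

The weights are nonnegative, sum to one, and may depend on $n$ and $x_1,\dots,x_n$ in any way. In the second version we require them to vanish within some fixed distance of $\pm1$. The *effective validation size* is

$$N=\Big(\sum_i w_i^2\Big)^{-1}.$$

For equal weights on a subsample, $N$ is the size of that subsample.

A nonrandom set $\Lambda_n$ of candidates is *rich* if, for every $t\in(0,1)$, it contains a candidate with $nh=n^{t+o(1)}$. The set of all candidates is rich. So is a geometric grid spanning the range of bandwidths, which has $O(\log n)$ elements. Let $\hat\alpha_w=\hat\alpha(\hat h,\hat r)$, where $(\hat h,\hat r)$ minimizes (3) over $\Lambda_n$.

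**Theorem 1** *Let Assumption 1 hold, let $\varepsilon$ be $N(0,1)$ and independent of $x$, and let $\Lambda_n$ be rich. Fix $\delta,K>0$.*

*(a) Let $s>0$, and suppose that $N\ge cn^\nu$ for some $\nu\in(2s/(2s+1),1]$. Put $\gamma=1$ if $\max_iw_i\le C/N$ and $\gamma=1/2$ otherwise, and put*

$$\beta=\frac{s(1+\gamma-\gamma\nu)}{2s+1+\gamma}<\frac{s}{2s+1}.$$

*Then, for every $\beta'>\beta$,*

$$\sup_{g\in\mathcal G(s,\delta,K)}P_g\big(|\hat\alpha_w-\alpha|>n^{-\beta'}\big)\to1 .$$

*(b) Suppose that $\Lambda_n$ has $n^{o(1)}$ elements and that $N\le n^\nu$ for some $\nu\in[0,1)$. Then, at $g=0$ and for every $\beta'>\nu/2$,*

$$\liminf_{n\to\infty}P_0\big(|\hat\alpha_w|>n^{-\beta'}\big)\ge 1/256 .$$

*(c) Suppose that $\Lambda_n$ has $n^{o(1)}$ elements, and let $0<s_1<s_2$. There is an $\eta>0$, depending only on $s_1$ and $s_2$, such that for every choice of weights*

$$\liminf_{n\to\infty}\ \max_{s\in\{s_1,s_2\}}\ \sup_{g\in\mathcal G(s,\delta,K)}P_g\Big(|\hat\alpha_w-\alpha|>n^{-\frac{s}{2s+1}+\eta}\Big)\ge 1/257 .$$

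**Remarks**

1. Parts (a) and (b) leave only one possible exponent for $N$, namely $2s/(2s+1)$. This is the exponent of the number of observations within the optimal bandwidth. Choosing the validation weights therefore requires the very knowledge that cross validation was meant to supply.

2. Equal weights on a fixed fraction of the sample give $\nu=\gamma=1$ and $\beta=s/(2s+2)$. For $s=2$ this is $1/3$. In the worst case, the cross-validated local linear estimator thus has no better exponent than the Nadaraya–Watson estimator. The functions used in the proof also lie in Sun's Hölder class, and along them $\hat\alpha_w/\alpha\to_p0$.

3. The proof of (a) compares the minimizer with a single candidate. It therefore applies to minimization over any data-dependent set of candidates that contains a nonrandom rich set. Consider Sun's rule with a finite upper bound $s^*$ and with $(\psi_1,\psi_2)$ restricted only by $(\log n)^2/n\le h\le1$. For large $\psi_2$ the rule returns its highest order, and $\psi_1$ then generates every bandwidth. His criterion puts equal weights on $0.2n$ observations. Under the conditions of Theorem 1, the unrestricted estimator therefore has exponent at most $s/(2s+2)$. His finite grid cannot be dispensed with.

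## 3 A Cross-Validated Adaptive Estimator

The reason for Theorem 1(a) suggests a remedy. To use a bandwidth $h$ at the cut-off, the usual procedure must use it over the whole validation region. On a region of fixed length this costs about $1/h$ parameters, so a feature at the cut-off is fitted only if its squared $t$-statistic exceeds about $1/h$. We use a family in which reaching the bandwidth $h$ costs only about $\log(1/h)$ parameters.

Fix $q>1$ and put $p=R+1$. Let $h_j=q^{-j}$ for $j=0,\dots,J$, where $J$ is the smallest integer with $h_J\le(\log n)^2/n$. To the right of the cut-off, define the windows and shells

$$I_j=[0,h_j],\qquad S_l=(h_l,h_{l-1}].$$

For an interval $S$, let $cv(S,r)$ be the sum of squared leave-one-out prediction errors from the least squares fit of a polynomial of order $r$ to the observations in $S$. In terms of the residuals $e_i$ and leverages $H_{ii}$ of that fit,

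$$cv(S,r)=\sum_{x_i\in S}\frac{e_i^2}{(1-H_{ii})^2}. \tag{4}$$

Let $(\hat j,\hat r)$ minimize

$$CV(j,r)=cv(I_j,r)+\sum_{l=1}^{j}cv(S_l,R),\qquad 0\le j\le J,\quad 0\le r\le R. \tag{5}$$

This is the ordinary leave-one-out criterion of a piecewise polynomial regression on $[0,1]$. Every observation is predicted once and has the same weight. A score that is not defined is set to $+\infty$, and ties are broken by any fixed rule.

Let $\hat c^+$ be the value at $0$ of the fit of order $\hat r$ on $I_{\hat j}$, or zero if that fit does not exist, and let $\hat h^+=h_{\hat j}$. Define $\hat c^-$ and $\hat h^-$ in the same way on the left. Our estimator is

$$\hat\alpha_{CV}=\hat c^+-\hat c^- . \tag{6}$$

It is the usual local polynomial estimator with the uniform kernel. The shells serve only to choose its bandwidths and orders.

To describe its accuracy, define

$$b^\pm(h)=\inf_{\deg\pi\le R}\ \sup_{0<\pm x\le h}|g(x)-\pi(x)|,$$

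$$\mathcal R_n(g)=\sum_{\pm}\ \inf_{(\log n)^2/n\le h\le1}\Big\{b^\pm(h)^2+\frac{\log(e/h)}{nh}\Big\}. \tag{7}$$

**Theorem 2** *Let Assumptions 1 and 2 hold. For any $R\ge0$, $q>1$ and $K>0$,*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{g\in\mathcal G(K)}P_g\big(|\hat\alpha_{CV}-\alpha|^2>C\,\mathcal R_n(g)\big)=0 .$$

*In particular, for every $s\in(0,R+1]$ and $\delta>0$, uniformly over $\mathcal G(s,\delta,K)$,*

$$\hat\alpha_{CV}-\alpha=O_p\big((\log n/n)^{s/(2s+1)}\big).$$

**Remarks**

1. The criterion is global, but the bound requires smoothness only at the cut-off. Elsewhere $g$ may be any bounded function. The estimator is consistent at every $g\in\mathcal G(K)$. It is $\sqrt n$-consistent if $g$ is a polynomial of degree at most $R$ near the cut-off on each side.

2. The user chooses $R$ and $q$. Neither depends on the scale of the errors, and the selected bandwidths and orders are invariant to affine transformations of $y$. The choice of $q$ affects the constant in the bound but not the rate. Smoothness beyond $R+1$ is not exploited.

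3. Theorem 3 of Sun (2005) loses a factor $\log n\,(\log\log n)^{1/2}$, against $(\log n)^{s/(2s+1)}$ here. We do not claim that the latter is minimal for convergence in probability. Under that criterion, finitely many classes need no penalty (Cai and Low (2006)), and comparison rules with a fixed error probability involve only $\log\log n$ (see, for example, Banerjee and Sarkar (2026, Remark 4.13)). The next section shows that it is minimal for mean squared error.

## 4 Optimal Rate under Squared Error Loss

**Assumption 3:** Given $x$, $\varepsilon$ is $N(0,\sigma^2(x))$, where $\sigma^2$ is bounded, is bounded away from zero, and has right and left limits at $0$.

With a random design, a local polynomial estimator need not have a second moment. We therefore let $\bar\alpha_{CV}$ be $\hat\alpha_{CV}$ truncated to $[-n,n]$. Put

$$q^*=(e/2)^{(R+1)/2}.$$

**Theorem 3** *Let Assumptions 1 and 3 hold.*

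*(a) If $1<q<q^*$, there are constants $C$ and $n_0$ such that*

$$E_g(\bar\alpha_{CV}-\alpha)^2\le C\,\mathcal R_n(g)\quad\text{for all }g\in\mathcal G(K)\text{ and }n\ge n_0 .$$

*(b) If $q>q^*$ and $\sigma^2(x)\equiv1$, then*

$$E_0\bar\alpha_{CV}^2\ge n^{-\log q^*/\log q-o(1)}.$$

*Since $\mathcal R_n(0)=2/n$, the inequality in (a) then fails by a power of $n$.*

*(c) Let $s,\delta,K,\eta>0$. Any estimator $\tilde\alpha$ with $E_0\tilde\alpha^2=O(n^{-2s/(2s+1)-\eta})$ satisfies, for large $n$,*

$$\sup_{g\in\mathcal G(s,\delta,K)}E_g(\tilde\alpha-\alpha)^2\ge c\,(\log n/n)^{2s/(2s+1)} .$$

**Remarks**

1. Part (c) is the lower bound of Lepski (1990) and Brown and Low (1996), and we include its short proof for the present model. Its condition holds for any estimator that is optimal, up to logarithms, on some smoother class. By (a), cross validation attains this bound for all $s\le R+1$ simultaneously.

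2. The constant $q^*$ comes from a balance. Moving one shell too far inward multiplies the variance by about $q$, while the probability of moving $t$ shells too far decays like $(q^*)^{-t}$. For $R=1,2,3,4$, the values of $q^*$ are about $1.36$, $1.58$, $1.85$ and $2.15$. Thus $q=5/4$ works for every $R\ge1$, whereas dyadic knots require $R\ge4$.

## 5 Functions with a Definite Degree of Smoothness

To estimate $s$ and obtain a normal limit, Sun (2005) restricts attention to functions whose bias is bounded below. He notes that two-sided power bounds on the Taylor remainder are the main sufficient condition, and we work with those bounds.

**Definition:** For $0<K_0<K$, $\mathcal G_0(s,\delta,K_0,K)$ is the set of $g\in\mathcal G(s,\delta,K)$ such that each remainder $g-T^\pm$ has constant sign and satisfies $|g(x)-T^\pm(x)|\ge K_0|x|^s$ on $0<\pm x\le\delta$.

This is a pointwise form of self-similarity; compare Giné and Nickl (2010) and Armstrong (2021). For suitable constants, it covers smooth functions plus a nonzero multiple of $|x|^s$ with $s$ not an integer. With $s=R+1$, it covers the setting of plug-in rules, in which the one-sided derivatives of order $R+1$ are continuous and nonzero at the cut-off.

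For inference, split the sample into two halves and compute $\hat h^\pm$ from the first. Let $a_n\to\infty$ with $a_n=n^{o(1)}$. From the second half, compute the uniform-kernel estimator of order $R$ with bandwidths $\hat h^\pm/a_n$, and write it as $\hat\alpha^*=\sum_i\omega_iy_i$. Let $\hat v=\sum_i\omega_i^2e_i^2$, where the $e_i$ are its residuals.

**Theorem 4** *Let Assumptions 1 and 2 hold, let $q>1$, and let $s\in(0,R+1]$ with $s\notin\{1,\dots,R\}$. The following hold uniformly over $\mathcal G_0(s,\delta,K_0,K)$.*

*(a) $\hat\alpha_{CV}-\alpha=O_p(n^{-s/(2s+1)})$. If Assumption 3 holds and $q<q^*$, then also $E_g(\bar\alpha_{CV}-\alpha)^2=O(n^{-2s/(2s+1)})$.*

*(b) $\log\hat h^\pm=-(2s+1)^{-1}\log n+O_p(1)$.*

*(c) $(\hat\alpha^*-\alpha)/\sqrt{\hat v}\Rightarrow N(0,1)$ and $\sqrt{\hat v}=O_p(a_n^{1/2}n^{-s/(2s+1)})$.*

**Remarks**

1. The rate in (a) is the optimal rate for known smoothness. It is familiar from tail index estimation that an exact power law can make adaptation free (Hall and Welsh (1985)). Here the estimator is not told that such a law holds, and it keeps the guarantees of Theorems 2 and 3 when it does not.

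2. By (b), the solution $\hat s$ of $\hat h^+=n^{-1/(2\hat s+1)}$ satisfies $\hat s=s+O_p(1/\log n)$. The corresponding error in Sun's Theorem 5 is $O_p(\log\log n/\log n)$.

3. Sun's asymptotically normal estimator gives up a power of $n$. The estimator in (c) gives up only $a_n^{1/2}$. We claim its normality only on $\mathcal G_0$.

## 6 Appendix of Proofs

We use four standard inequalities.

- **(I1)** If $\deg\pi\le R$ and $I$ is an interval, then $\sup_I|\pi'|\le2R^2\sup_I|\pi|/|I|$ (A. A. Markov).
- **(I2)** For independent centered $X_i$ and $1\le a\le2$, $E|\sum X_i|^a\le2\sum E|X_i|^a$ (von Bahr and Esseen (1965)).
- **(I3)** For independent centered $\varepsilon_i$ with bounded moments of order $2a\ge2$ and any unit vector $v$, $E|v'\varepsilon|^{2a}\le C$ (Marcinkiewicz–Zygmund).
- **(I4)** A Gaussian quadratic form $X$, standardized to mean zero and variance one, has $EX^4\le15$. It also satisfies $P(|X|>z)\le2e^{-cz}$ for $z\ge1$ (Hanson–Wright; see Rudelson and Vershynin (2013)).

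Let $\Delta_n=(\log n)^{3/2}/n$. Call the design *regular* if every interval $I\subset[-1,1]$ with $|I|\ge\Delta_n$ contains between $f_-n|I|/4$ and $4f_+n|I|$ design points. Write $\|v\|_I^2=\sum_{x_i\in I}v_i^2$, and identify a function with the vector of its values at the design points.

**Lemma A.1** *Let Assumption 1 hold.*

*(a) The probability that the design is not regular is $O(n^{-z})$ for every $z>0$.*

*(b) Fix $c_0>0$. For large $n$, every regular design, every interval $I\subset[-1,1]$ with $|I|\ge c_0(\log n)^2/n$, and every polynomial $\pi$ of degree at most $R$,*

$$\sup_I\pi^2\le C\|\pi\|_I^2/(n|I|). \tag{A.1}$$

**Proof of Lemma A.1.** **Part (a).** Divide $[-1,1]$ into equal cells of length between $\Delta_n/8$ and $\Delta_n/4$. By Chernoff's bound, all cell counts are within a factor two of their means, except with probability at most $Cn\exp(-c(\log n)^{3/2})$. An interval with $|I|\ge\Delta_n$ contains cells of total length at least $|I|/2$ and is covered by cells of total length at most $2|I|$.

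**Part (b).** By (I1), $|\pi|\ge\frac12\sup_I|\pi|$ on a subinterval of length $|I|/(4p^2)$. For large $n$ this length exceeds $\Delta_n$, so the subinterval contains at least $cn|I|$ design points. ■

Except in the proof of Theorem 3(c), we now condition on a regular design and take $n$ large. All bounds are uniform over regular designs.

**Lemma A.2** *Fix a candidate $(h,r)$. Write the vector of predictions $\hat y_{-i}(h,r)$ as $Ly$, with row $i$ of $L$ set to zero when $w_i=0$.*

*(a) $L_{ii}=0$ and $|L_{ij}|\le C(nh)^{-1}1\{|x_i-x_j|\le h\}$. If $w_i>0$, at least $cnh$ indices $j$ satisfy both $L_{ij}\ge c/(nh)$ and $L_{ji}\ge0$.*

*(b) On either side, the weights of the intercept estimator at $0$ satisfy $|\omega_i|\le C(nh)^{-1}1\{|x_i|\le h\}$ and $\|\omega\|^2\ge c/(nh)$.*

**Proof of Lemma A.2.** Let $w_i>0$. Put $k_j=k((x_j-x_i)/h)$ if observation $j$ is used to predict $y_i$, and $k_j=0$ otherwise. In both versions there is an open interval $I$ of length $ch$, with endpoint $x_i$, on which $k_j\ge c$. By (A.1), the fit exists. Moreover $L_{ij}=k_j\pi(x_j)$, where $\pi$ is the polynomial of degree at most $r$ that satisfies

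$$\sum_jk_j\pi(x_j)\pi_1(x_j)=\pi_1(x_i)\quad\text{whenever }\deg\pi_1\le r .$$

By (A.1) and the equivalence of norms on polynomials,

$$\sup_{|x-x_i|\le h}\pi(x)^2\le\frac{C}{nh}\sum_jk_j\pi(x_j)^2=\frac{C\pi(x_i)}{nh}.$$

Hence $|\pi|\le C/(nh)$ on this range. Taking $\pi_1=1$ and applying the Cauchy–Schwarz inequality gives $1\le\pi(x_i)\sum_jk_j$, so $\pi(x_i)\ge c/(nh)$.

By (I1), $\pi\ge c/(2nh)$ within a distance $c'h$ of $x_i$, where $c'$ does not depend on $i$. Thus every entry $L_{ij}$ with $|x_i-x_j|\le c'h$ is nonnegative, and those with $x_j\in I$ are at least $c/(nh)$. This proves (a). The same argument with $0$ in place of $x_i$ proves (b). ■

For the lower bounds, fix an infinitely differentiable $\phi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. For $h_*\le1$, put

$$g_*(x)=A\,\phi(x/h_*)\,1\{x\ge0\},\qquad A=c_1h_*^s. \tag{A.2}$$

This function has jump $\alpha=A$. Since $|g_*(x)-A|\le c_12^sx^s$ for $x>0$, it belongs to $\mathcal G(s,\delta,K)$ whenever $c_1\le2^{-s}K$.

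**Proof of Theorem 1.** Let $W=\mathrm{diag}(w_i)$ and $v=(\mathrm{Id}-L)g$. Then

$$CV_w(h,r)-\varepsilon'W\varepsilon=Q+v'Wv+2v'W(\mathrm{Id}-L)\varepsilon, \tag{A.3}$$

where $Q=\varepsilon'(L'WL-WL-L'W)\varepsilon$. The term $\varepsilon'W\varepsilon$ is the same for all candidates.

By Lemma A.2, the absolute row and column sums of $L$ are bounded, and hence so is its operator norm. Each row with $w_i>0$ has squared norm of exact order $1/(nh)$. The standard deviation of $Q$ is $\sqrt2$ times the Frobenius norm $\|\cdot\|_F$ of its matrix. Therefore

$$\frac{c}{nh}\le EQ=\mathrm{tr}(L'WL)\le\frac{C}{nh},\qquad \mathrm{sd}(Q)\le C\|WL\|_F\le\frac{C}{\sqrt{Nnh}} . \tag{A.4}$$

Lemma A.2(a) also gives

$$\|WL+L'W\|_F^2=\sum_{i,j}(w_iL_{ij}+w_jL_{ji})^2\ge \frac{c}{Nnh},$$

while $\|L'WL\|_F\le\mathrm{tr}(L'WL)\le C/(nh)$. Thus

$$\mathrm{sd}(Q)\ge c/\sqrt{Nnh}\quad\text{if }nh/N\to\infty. \tag{A.5}$$

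Let $g$ be $g_*$ or zero, with $A=0$ in the latter case. Then $\max_i|v_i|\le CA$, so $\|Wv\|\le CA/\sqrt N$. With probability tending to one, the following bounds hold for all candidates simultaneously:

$$|Q-EQ|\le\frac{C(\log n)^2}{\sqrt{Nnh}},\qquad |v'W(\mathrm{Id}-L)\varepsilon|\le\frac{CA\log n}{\sqrt N},\qquad|\hat\alpha(h,r)-E\hat\alpha(h,r)|\le\frac{C\log n}{\sqrt{nh}} . \tag{A.6}$$

For polynomially many candidates, this follows from (I4), the normal tail bound and a union bound. The uniform kernel produces only $O(n^2)$ distinct fits. For a Lipschitz kernel, the rescaled normal equations are uniformly well conditioned by (A.1), so $L$ and $\omega$ are Lipschitz in $h$ with a constant polynomial in $n$. On the event $\max_i|\varepsilon_i|\le n$, a polynomially fine grid then suffices.

**Part (a).** The number $t^*=(2s+\gamma\nu)/(2s+1+\gamma)$ lies strictly between $2s/(2s+1)$ and $\nu$, and $\beta=s(1-t^*)$. Choose $t\in(2s/(2s+1),t^*)$ with $s(1-t)<\beta'$, and take $g=g_*$ with $nh_*=n^t$.

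The inequality $t<t^*$ says that $2s(1-t)+\gamma(\nu-t)>t$. As $\gamma\le1$, it implies that $s(1-t)+\nu/2>t$. We can therefore choose $\eta>0$ such that $t+3\eta<\nu$ and

$$A^2(nh_*/N)^\gamma+AN^{-1/2}\log n=o(n^{-t-3\eta}). \tag{A.7}$$

Work on the event (A.6). By (A.4), $Q=(1+o(1))EQ$ uniformly over candidates with $nh\le n^{t+3\eta}$. Since $v'Wv\ge0$, the quantity (A.3) is at least $cn^{-t-\eta}$ for every candidate with $nh\le n^{t+\eta}$.

Now take a candidate in $\Lambda_n$ with $nh=n^{t+2\eta+o(1)}$. For this candidate,

$$|v_i|\le A\,1\{|x_i|\le h_*\}+CA(h_*/h)1\{|x_i|\le2h\}.$$

Any set of $M$ observations has total weight at most $C(M/N)^\gamma$; for $\gamma=1/2$ this is the Cauchy–Schwarz inequality. Hence

$$v'Wv\le CA^2\big\{(nh_*/N)^\gamma+(h_*/h)^2(nh/N)^\gamma\big\}\le CA^2(nh_*/N)^\gamma .$$

By (A.7), the quantity (A.3) is at most $n^{-t-2\eta+o(1)}$ for this candidate. It follows that $n\hat h>n^{t+\eta}$.

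Every candidate with $nh>n^{t+\eta}$ satisfies

$$|\hat\alpha(h,r)|\le CAh_*/h+Cn^{-t/2}\log n=o(A),$$

because $t>2s/(2s+1)$ is equivalent to $t/2>s(1-t)$. So $|\hat\alpha_w-\alpha|\ge A/2>n^{-\beta'}$ with probability tending to one.

**Part (b).** Take $g=0$, and choose $\eta>0$ with $\nu+\eta<1$ and $\nu/2+2\eta<\beta'$. Let $Q_0$ be the quadratic form of a candidate in $\Lambda_n$ with $nh=n^{\nu+\eta+o(1)}$, and let $X$ be its standardized version.

By Hölder's inequality and (I4), $E|X|\ge15^{-1/2}>1/4$. Since $EX=0$,

$$1/8\le E\max(-X,0)\le1/16+P(X<-1/16)^{1/2}.$$

Together with (A.4) and (A.5), this shows that $Q_0\le-N^{-1/2}n^{-(\nu+\eta)/2+o(1)}$ with probability at least $1/256$. On the event (A.6), every candidate with $nh\ge n^{\nu+2\eta}$ has $Q\ge-N^{-1/2}n^{-(\nu+2\eta)/2+o(1)}$. Hence $n\hat h<n^{\nu+2\eta}$ with probability at least $1/256-o(1)$.

Each $\hat\alpha(h,r)$ is normal with variance at least $c/(nh)$, so

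$$P\big(|\hat\alpha(h,r)|\le n^{-\eta}(nh)^{-1/2}\big)\le Cn^{-\eta}.$$

As $\Lambda_n$ has $n^{o(1)}$ elements, the probability that any of these events occurs tends to zero. Thus $|\hat\alpha_w|>n^{-\nu/2-2\eta}$ with probability at least $1/256-o(1)$.

**Part (c).** Choose $\nu$ strictly between $2s_1/(2s_1+1)$ and $2s_2/(2s_2+1)$, and let $\theta_n=P(N\ge n^\nu)$. The preceding proofs are conditional on the design, and the functions they use do not depend on it. Apply (a) with $s=s_1$ and $\gamma=1/2$ to the designs with $N\ge n^\nu$, and apply (b) to the others.

For small $\eta$, the two suprema in (c) are then at least $\theta_n-o(1)$ and $(1-\theta_n)/256-o(1)$, respectively. The larger of these is at least $1/257-o(1)$. ■

For the upper bounds it suffices to treat the right side, where the target is $g(0)$. A *cell* is a window or a shell. For a cell $S$, let $H_S$ be the least squares projection on the polynomials of degree at most $R$, let $H_{ii}$ be its diagonal entries, and let $e=y-H_Sy$ on $S$. By (A.1),

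$$H_{ii}\le \frac{C}{n|S|}\le \frac{C}{(\log n)^2}.$$

Define

$$\mathrm{pen}(S)=cv(S,R)-\|e\|_S^2,\qquad Z(S)=\mathrm{pen}(S)+\|H_S\varepsilon\|^2 .$$

Since $2z\le(1-z)^{-2}-1\le6z$ for $0\le z\le1/2$,

$$2\sum_{x_i\in S}H_{ii}e_i^2\le\mathrm{pen}(S)\le C\|y\|_S^2/(n|S|). \tag{A.8}$$

Put $a=1+\zeta/2$. By (A.8), Minkowski's inequality and (I3), $EZ(S)^a\le C$ for all cells and all $g\in\mathcal G(K)$. Under Assumption 3, every moment of $Z(S)$ is bounded.

Write $b_j=b^+(h_j)$, which is nonincreasing in $j$. Let $\hat g$ be the selected polynomial on $I_{\hat j}$, so that $\hat c^+=\hat g(0)$.

**Lemma A.3** *For $\hat j\le j\le J$, let $\mathcal S_j$ consist of $I_j$ and the shells $S_l$ with $\hat j<l\le j$. Then*

$$\sum_{S\in\mathcal S_j}\|\hat g-H_Sy\|_S^2\le\sum_{S\in\mathcal S_j}\mathrm{pen}(S), \tag{A.9}$$

$$|\hat c^+-g(0)|^2\le Cb_j^2+\frac{C}{nh_j}\sum_{S\in\mathcal S_j}Z(S). \tag{A.10}$$

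**Proof of Lemma A.3.** The cells in $\mathcal S_j$ partition $I_{\hat j}$. By Pythagoras' theorem, (4), and the inequality $CV(\hat j,\hat r)\le CV(j,R)$,

$$\sum_{S\in\mathcal S_j}\big(\|y-H_Sy\|_S^2+\|H_Sy-\hat g\|_S^2\big)=\|y-\hat g\|^2_{I_{\hat j}}\le cv(I_{\hat j},\hat r)\le\sum_{S\in\mathcal S_j}cv(S,R).$$

This is (A.9).

Let $T$ be a polynomial that attains $b_j$. Then

$$\|\hat g-T\|_{I_j}\le\|\hat g-H_{I_j}y\|_{I_j}+\|g-T\|_{I_j}+\|H_{I_j}\varepsilon\| .$$

Now (A.10) follows from (A.9), (A.1) and the bounds $\|g-T\|^2_{I_j}\le Cnh_jb_j^2$ and $|T(0)-g(0)|\le b_j$. ■

Lemma A.3 controls the error when the selected window is too wide. The next lemma shows that it is rarely much too narrow. Let $j_0$ be the smallest $j\le J$ with $nh_jb_j^2\le1$, and put $j_0=J$ if there is none.

**Lemma A.4** *Let $Y_0,\dots,Y_J$ be nonnegative random variables.*

*(a) Under Assumption 2, $P(\hat j\ge j_0+t)\le Ct^{-\zeta/2}$ for $t\ge1$. If $\max_jEY_j\le C$, then $Y_{\hat j}/h_{\hat j}=O_p(1/h_{j_0})$, uniformly over $\mathcal G(K)$.*

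*(b) Under Assumption 3, for each $\theta\in(0,\log q^*)$ and large $n$, $P(\hat j\ge j_0+t)\le Ce^{-\theta t}$ for $t\ge1$. If $q<q^*$ and each moment of the $Y_j$ is uniformly bounded, then $E(Y_{\hat j}/h_{\hat j})\le C/h_{j_0}$.*

**Proof of Lemma A.4.** The tail bounds are trivial if $j_0=J$, so we may assume for them that $nh_{j_0}b_{j_0}^2\le1$. On $I_{j_0}$, write $g=T+\rho$ with $\deg T\le R$ and $|\rho|\le b_{j_0}$. For a cell $S\subset I_{j_0}$, put $\rho_S=\rho-H_S\rho$ on $S$ and $V(S)=2\varepsilon'\rho_S$. Then $\|\rho_S\|^2\le C|S|/h_{j_0}$, and

$$\|e\|_S^2-\|\varepsilon\|_S^2=\|\rho_S\|^2+V(S)-\|H_S\varepsilon\|^2,\qquad\|e-\varepsilon\|_S^2=\|\rho_S\|^2+\|H_S\varepsilon\|^2. \tag{A.11}$$

Fix $\eta\in(0,1/3)$. We have $e_i^2\ge(1-\eta)\varepsilon_i^2-(e_i-\varepsilon_i)^2/\eta$, and $2H_{ii}\le\eta^2$ for large $n$. So (A.8) and (A.11) give

$$cv(S,R)-\|\varepsilon\|_S^2\ge V(S)+\xi(S),\qquad\xi(S)=2(1-\eta)\sum_{x_i\in S}H_{ii}\varepsilon_i^2-(1+\eta)\|H_S\varepsilon\|^2 .$$

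For $j\ge j_0$ and any $r\le R$, the score $cv(I_j,r)$ is at least the residual sum of squares of order $R$. Hence, by (A.11),

$$cv(I_j,r)-\|\varepsilon\|^2_{I_j}\ge V(I_j)-\|H_{I_j}\varepsilon\|^2.$$

Also by (A.11),

$$cv(I_{j_0},R)-\|\varepsilon\|^2_{I_{j_0}}\le C+V(I_{j_0})+\mathrm{pen}(I_{j_0}).$$

Since $CV(\hat j,\hat r)\le CV(j_0,R)$, these three bounds show that $\hat j=j_0+t$ implies

$$\sum_{l=j_0+1}^{j_0+t}\xi(S_l)-\|H_{I_{j_0+t}}\varepsilon\|^2\le U, \tag{A.12}$$

where

$$U=C+\mathrm{pen}(I_{j_0})+\sum_{j\ge j_0}|V(I_j)|+\sum_{l>j_0}|V(S_l)| .$$

The standard deviation of $V(S)$ is at most $C(|S|/h_{j_0})^{1/2}$. These numbers have a bounded sum over the cells, so $EU\le C$.

**Part (a).** Take $\eta=1/6$. The $\xi(S_l)$ are independent and have bounded moments of order $a$. Their means satisfy

$$E\xi(S_l)=\tfrac12\sum_{x_i\in S_l}H_{ii}\sigma^2(x_i)\ge\mu:=\tfrac p2\inf_x\sigma^2(x)>0 .$$

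Let $M_t$ be the centered version of the sum in (A.12). That inequality forces one of $|M_t|$, $\|H_{I_{j_0+t}}\varepsilon\|^2$ and $U$ to be at least $\mu t/3$. We bound the probability that this happens for some $t\ge t_0$.

For $M_t$, apply Doob's inequality and (I2) on each block $2^\ell t_0\le t<2^{\ell+1}t_0$. The total is at most $C\sum_{\ell\ge0}(2^\ell t_0)^{1-a}$. For the other two variables, Markov's inequality gives $C\sum_{t\ge t_0}t^{-a}$ and $C/t_0$. All three bounds are at most $Ct_0^{-\zeta/2}$.

On the event $\hat j<j_0+t$, we have $Y_{\hat j}/h_{\hat j}\le\sum_{j<j_0+t}Y_j/h_j$. This sum has mean at most $Cq^t/h_{j_0}$, which proves the second claim.

**Part (b).** Let $\sigma_+^2$ be the right limit of $\sigma^2(x)$ at $0$. There is a fixed $j_\eta$ such that $|\sigma^2(x)/\sigma_+^2-1|\le\eta$ on $(0,h_{j_\eta}]$. Replacing $j_0$ by $\max(j_0,j_\eta)$ preserves the condition $nh_{j_0}b_{j_0}^2\le1$ and shifts $t$ by at most $j_\eta$. For the tail bound we may therefore assume that $j_0\ge j_\eta$.

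With $l$ running from $j_0+1$ to $j_0+t$, put

$$F_t=\sum_l\sum_{x_i\in S_l}H_{ii}\varepsilon_i^2,\qquad G_t=\sum_l\|H_{S_l}\varepsilon\|^2+\|H_{I_{j_0+t}}\varepsilon\|^2 .$$

Then (A.12) implies $2(1-\eta)F_t-(1+\eta)G_t\le U$. We treat $U$, $F_t$ and $G_t$ in turn.

By (A.8), $\mathrm{pen}(I_{j_0})$ is at most a constant plus a multiple of an average of at least $c(\log n)^2$ independent squared normal variables. The $V(S)$ are normal, and their standard deviations have a bounded sum. Hence $Ee^{zU}$ is bounded for each fixed $z$ and large $n$. In particular, $P(U>\eta t)\le Ce^{-\theta t}$.

For a nonnegative variable $X$ and $z>0$, we have $Ee^{-zX}\le\exp(-zEX+z^2EX^2/2)$. The leverages in each shell sum to $p$, so

$$P\big(F_t<(1-2\eta)\sigma_+^2pt\big)\le\exp\big(-z\eta\sigma_+^2pt+Cz^2t/(\log n)^2\big).$$

This is at most $e^{-\theta t}$ for a suitable fixed $z$ and large $n$.

Outside these two events, (A.12) implies $G_t\ge(1+\eta)\sigma_+^2(2-C'\eta)pt$, where $C'$ does not depend on $\eta$. The variable $G_t$ is the squared norm of a projection of $\varepsilon$ of rank $p(t+1)$. It is therefore stochastically smaller than $(1+\eta)\sigma_+^2\chi^2_{p(t+1)}$. As $Ee^{\chi_\ell^2/4}=2^{\ell/2}$,

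$$P\big(\chi^2_{p(t+1)}\ge(2-C'\eta)pt\big)\le2^{p/2}\exp\big(-t\log q^*+C'\eta pt/4\big).$$

Taking $\eta$ small and summing over $t$ gives the tail bound.

Finally, if $q<q^*$, choose $\theta<\log q^*$ and $\kappa\in(0,1)$ with $\kappa\theta>\log q$. By Hölder's inequality, $E(Y_j1\{\hat j=j\})\le CP(\hat j=j)^\kappa$. Hence

$$E\frac{Y_{\hat j}}{h_{\hat j}}\le C\sum_{j\le j_0}\frac1{h_j}+\frac{C}{h_{j_0}}\sum_{t\ge1}q^te^{-\kappa\theta t}\le\frac{C}{h_{j_0}} .\qquad■$$

**Proof of Theorem 2.** Let $j_1$ minimize $b_j^2+(j+1)/(nh_j)$ over $0\le j\le J$, and call the minimum $B$. Every $h$ in (7) satisfies $h_j\le h<qh_j$ for some $j\le J$, so $B\le C\mathcal R_n(g)$. We also have

$$1/(nh_{j_0})\le qB. \tag{A.13}$$

This is immediate if $j_1\ge j_0$. Otherwise, $B\ge b_{j_0-1}^2>1/(nh_{j_0-1})=1/(qnh_{j_0})$.

Applying (A.10) with $j=\max(\hat j,j_1)$ gives

$$|\hat c^+-g(0)|^2\le Cb_{j_1}^2+\frac{C}{nh_{j_1}}\Big(Z(I_{j_1})+\sum_{l\le j_1}Z(S_l)\Big)+\frac{CZ(I_{\hat j})}{nh_{\hat j}} . \tag{A.14}$$

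The first two terms have mean at most $CB$. The last is $O_p(B)$ by (A.13) and Lemma A.4(a) with $Y_j=Z(I_j)$. Adding the bound for the left side and using Lemma A.1(a) proves the first assertion.

If $g\in\mathcal G(s,\delta,K)$ and $s\le R+1$, then

$$b^\pm(h)\le K\max(1,\delta^{-s})\,h^s\quad\text{for all }h\le1. \tag{A.15}$$

Taking $h=(\log n/n)^{1/(2s+1)}$ in (7) proves the second assertion. ■

**Proof of Theorem 3.** **Part (a).** On regular designs, take expectations in (A.14) and apply Lemma A.4(b) and (A.13). Truncation does not increase the error once $n\ge2K$. By Lemma A.1(a), irregular designs contribute $o(1/n)$ to the risk of $\bar\alpha_{CV}$, while $\mathcal R_n(g)\ge2/n$.

**Part (b).** Fix a regular design and $\eta\in(0,1)$, and put $\tau=2+\eta$. Let $\tilde P$ be the centered normal law of $y$ that is obtained from $P_0$ by multiplying $H_{S_l}y$ by $\sqrt\tau$ in each right shell $l=1,\dots,J$. Its covariance matrix lies between $\mathrm{Id}$ and $\tau\,\mathrm{Id}$. Under $\tilde P$,

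$$\log\frac{d\tilde P}{dP_0}=\frac{1-\tau^{-1}}2\sum_l\|H_{S_l}y\|^2-\frac{pJ}2\log\tau=\frac{pJ}{2}(\tau-1-\log\tau)+o_p(J). \tag{A.16}$$

The residuals in each shell have the same law under both measures, with $Ee_i^2=1-H_{ii}$. Hence $E\,\mathrm{pen}(S_l)=2p+o(1)$ uniformly in $l$. Put

$$X_l=cv(S_l,R)-\|y\|_{S_l}^2=\mathrm{pen}(S_l)-\|H_{S_l}y\|^2 .$$

Under $\tilde P$ the $X_l$ are independent, with means $-\eta p+o(1)$ and bounded variances. For all $j$ and $r$,

$$CV(J,R)-CV(j,r)\le\sum_{l>j}X_l+\mathrm{pen}(I_J)+\|H_{I_j}y\|^2=-\eta p(J-j)+o_p(J).$$

The remainder is uniform in $j$, by Kolmogorov's inequality and because the last two terms have bounded second moments. Thus $\tilde P(\hat j\ge(1-\eta)J)\to1$.

The estimator equals one of $O(J^2)$ linear statistics, one for each choice of windows and orders on the two sides. Consider those whose right window has $j\ge(1-\eta)J$. By Lemma A.2(b), they are normal under $\tilde P$ with variance at least $c/(nh_j)\ge n^{-\eta-o(1)}$. A union bound then gives $\tilde P(|\bar\alpha_{CV}|>n^{-\eta})\to1$. By (A.16),

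$$P_0(|\bar\alpha_{CV}|>n^{-\eta})\ge\exp\Big(-\frac{pJ}2(\tau-1-\log\tau)-o(J)\Big).$$

Here $J=(1+o(1))\log n/\log q$, and $\frac p2(\tau-1-\log\tau)\to\log q^*$ as $\eta\to0$. Multiplying by $n^{-2\eta}$, averaging over regular designs and letting $\eta\to0$ gives the result.

**Part (c).** Take $g_*$ as in (A.2) with $h_*=(\log n/n)^{1/(2s+1)}$. Then

$$E_0(dP_{g_*}/dP_0)^2=\big(Ee^{g_*(x)^2/\sigma^2(x)}\big)^n\le e^{Cnh_*A^2}=n^{Cc_1^2}.$$

Choose $c_1$ so small that $Cc_1^2<\eta$. By the Cauchy–Schwarz inequality, $|E_{g_*}\tilde\alpha|^2\le n^{Cc_1^2}E_0\tilde\alpha^2=o(A^2)$. The squared bias at $g_*$ is therefore $(1+o(1))A^2$. ■

The last lemma shows that on $\mathcal G_0$ a poor polynomial fit becomes visible within a bounded number of shells. Write $\mathrm{av}_l$ for the average over the design points in $S_l$.

**Lemma A.5** *Under the conditions of Theorem 4, there are an integer $D$ and a constant $c>0$ such that, for all $g\in\mathcal G_0(s,\delta,K_0,K)$, all $j\le J-D$ and all polynomials $\pi$ of degree at most $R$,*

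$$\max_{j<l\le j+D}|\mathrm{av}_l(g-\pi)|\ge ch_j^s .$$

**Proof of Lemma A.5.** After subtracting $T^+$ and changing sign if necessary, we may assume that $K_0x^s\le g(x)\le Kx^s$ on $(0,\delta]$. Fix $l_0\ge1$ with $h_{l_0-1}\le\delta$. For an integer $t$ to be chosen, put

$$l_1=j+l_0,\qquad l_2=l_1+t,\qquad l_3=l_1+2t,\qquad D=l_0+2t+2R .$$

It suffices to derive a contradiction from the hypothesis that $|\mathrm{av}_l(g-\pi)|\le K_0h_l^s/2$ for all $l_1\le l\le j+D$. Under this hypothesis, the intermediate value theorem gives points $z_l\in S_l$ with

$$K_0h_l^s/2\le\pi(z_l)=\mathrm{av}_l(\pi)\le Ch_l^s. \tag{A.17}$$

Write $\pi(x)=\sum_{\ell=0}^R\pi_\ell x^\ell$, and let $l\in\{l_1,l_3\}$. After division by $h_l$, the points $z_l,z_{l+2},\dots,z_{l+2R}$ lie in $[0,q]$ and are separated by a constant. Lagrange interpolation and (A.17) therefore give $|\pi_\ell|\le Ch_l^{s-\ell}$, with $C$ independent of $t$.

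No $\ell\le R$ equals $s$. Using $l=l_1$ when $\ell>s$ and $l=l_3$ when $\ell<s$, we obtain

$$|\pi(z_{l_2})|\le Ch_{l_2}^s\sum_{\ell=0}^Rq^{-t|\ell-s|}.$$

For a sufficiently large fixed $t$, this contradicts (A.17). ■

**Proof of Theorem 4.** **Parts (a) and (b).** Define

$$Y_j=Z(I_j)+Z(I_{j+D})+\sum_{j<l\le j+D}Z(S_l)\quad\text{for }j\le J-D,$$

and $Y_j=1+Z(I_j)$ for $j>J-D$. These variables satisfy the moment conditions of Lemma A.4. We claim that

$$h_{\hat j}^{2s}\le CY_{\hat j}/(nh_{\hat j}). \tag{A.18}$$

If $\hat j>J-D$, this holds because $nh_{\hat j}^{2s+1}\le1$ for large $n$. Otherwise, apply Lemma A.5 with $j=\hat j$ and $\pi=\hat g$, and let $S=S_l$ attain the maximum. Projection by $H_S$ preserves averages, so

$$cnh_{\hat j}^{2s+1}\le\|H_Sg-\hat g\|_S^2\le2\|H_Sy-\hat g\|_S^2+2\|H_S\varepsilon\|^2\le2Y_{\hat j}.$$

The last step uses (A.9) with $j=\hat j+D$. This proves (A.18).

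Combining (A.10) at $j=\hat j$ with (A.15) and (A.18) gives

$$|\hat c^+-g(0)|^2\le CY_{\hat j}/(nh_{\hat j}).$$

By (A.15), $h_{j_0}\ge cn^{-1/(2s+1)}$. Lemma A.4 now shows that $Y_{\hat j}/(nh_{\hat j})=O_p(n^{-2s/(2s+1)})$. Under Assumption 3 with $q<q^*$, the same bound holds in mean. Irregular designs are handled as before, and (a) follows.

The same bound and (A.18) give $h_{\hat j}=O_p(n^{-1/(2s+1)})$. Lemma A.4(a) gives $1/h_{\hat j}=O_p(n^{1/(2s+1)})$. This proves (b).

**Part (c).** Let $h=n^{-1/(2s+1)}/a_n$. Condition on the first half of the sample and on the design of the second half. By (b) and Lemma A.1, the following hold outside an event of arbitrarily small limiting probability: that design is regular, and both bandwidths are within a constant factor of $h$.

By Lemma A.2(b), there are then $O(nh)$ nonzero weights, each of size $O(1/(nh))$, and $\sum_i\omega_i^2\sigma^2(x_i)$ is of exact order $1/(nh)$. The estimator reproduces polynomials of degree at most $R$ on each side, so its bias is $O(h^s)=o((nh)^{-1/2})$. Since $nh\to\infty$, Lyapunov's theorem gives the normal limit with the true variance in place of $\hat v$.

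The second identity in (A.11) shows that $\sum_i(e_i-\varepsilon_i)^2=O_p(1)$ over the two windows. Hence $\sum_i\omega_i^2(e_i-\varepsilon_i)^2=O_p((nh)^{-2})$. By (I2),

$$E\Big|\sum_i\omega_i^2\big(\varepsilon_i^2-\sigma^2(x_i)\big)\Big|^a\le C(nh)^{1-2a}=o\big((nh)^{-a}\big).$$

Therefore $\hat v/\sum_i\omega_i^2\sigma^2(x_i)\to_p1$. Both claims follow, because $(nh)^{-1/2}=a_n^{1/2}n^{-s/(2s+1)}$. ■
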